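# Rectified networks learn categories rather than modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard mathematical account of semantic development is a theory of deep linear networks, which acquire the singular modes of their environment one at a time, strongest first. Its relevance to nonlinear networks has rested on simulations. Here we determine when it is correct for wide leaky ReLU networks trained from small Gaussian weights. For every sufficiently symmetric environment, including regular trees, rings and crossed attributes, we find the time at which each mode is acquired, up to a bounded error. Each new mode splits the items into finer categories, and all distinctions among those categories are acquired with it. As a consequence, the linear timetable is correct if and only if the environment is a tree. On a tree we prove progressive differentiation through every stage. On a ring, all nonconstant frequencies are acquired in a single stage. We also show that when features are centered, a ReLU network of any width divides permanently into one module per family resemblance category. In a taxonomy these categories form the level of greatest category utility, a classical predictor of the human basic level.

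---

Two findings dominate the study of conceptual development. Infants draw broad distinctions before fine ones [1], yet an intermediate *basic* level, such as *bird* or *tree*, comes to hold a privileged place [2]. Rogers and McClelland showed by simulation that nonlinear networks trained to predict the properties of items reproduce much of this behavior [3].

Saxe, McClelland and Ganguli explained these simulations by removing the nonlinearity [4]. A deep linear network learns each singular mode of the data at a time inversely proportional to its singular value. In a taxonomy the stronger modes encode the broader distinctions, and progressive differentiation follows. The linear theory has since been made rigorous for random initial weights [5, 6]. Its purpose, however, was to explain nonlinear networks. Do they follow the same timetable? If they sometimes do not, which property of the environment decides?

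Existing nonlinear analyses leave these questions open. Complete trajectories are known for ReLU networks with orthogonal inputs and a single output [7, 8], but a single output has only one singular mode. Gated linear networks describe semantic tasks once the gating pattern has been identified and alignment assumed [9]. A recent theory of abstraction in nonlinear networks assumes Gaussian preactivations throughout training [10]. General pictures of motion between saddles [11, 12] are partly heuristic. At infinite width, later stages are hard to control because earlier ones keep influencing them. For single-index targets, two stages and the onset of a third have been established [13].

We keep the setting of [4], add rectification, and follow gradient flow from random weights with no assumption on gates or alignment. We first obtain the timetable of acquisition, then turn to how knowledge is organized and used. All proofs are in the Supplementary Material.

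## A Rectified Neural Network Model

There are $P$ items, presented as one-hot inputs. Item $i$ has a feature vector $y_i\in\mathbb R^N$, and these vectors are the columns of $Y$. Hidden neuron $n=1,\dots,m$ has incoming weights $w_n\in\mathbb R^P$ and outgoing weights $u_n\in\mathbb R^N$. Its responses to the items are
$$h_n=\phi(w_n),\qquad \phi(x)=\max(x,\kappa x).$$
The slope $\kappa=1$ gives the linear network of [4], $0<\kappa<1$ gives a leaky ReLU network, and $\kappa=0$ gives a ReLU network.

The output is $\hat Y=\sum_n u_nh_n^T$. Both layers follow gradient flow on $L=\frac12\|Y-\hat Y\|_F^2$:
$$\dot u_n=Rh_n,\qquad \dot w_n=\phi'(w_n)\odot R^Tu_n,\qquad R=Y-\hat Y. \tag{1}$$
The initial weights are independent $\mathcal N(0,\epsilon^2/m)$, with $\epsilon$ small.

## Acquiring Knowledge

### Modes and the categories they define

Write the item similarity matrix as
$$Y^TY=\sum_{\alpha=0}^D s_\alpha^2\,\Pi_\alpha,\qquad s_0>s_1>\dots>s_D>0,$$
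where the $\Pi_\alpha$ project onto its eigenspaces. We call each eigenspace a *mode*. The environment is *homogeneous* if two conditions hold.

1. Some transitive group of permutations of the items commutes with exactly the linear combinations of the $\Pi_\alpha$.
2. The strongest mode consists of the constant vectors. Given the first condition, this is automatic when all similarities are positive.

The regular trees and the rings studied in [4], in the limit of many features, are homogeneous. The same symmetry underlies recent work on word embeddings [14].

In a homogeneous environment, the infinitely wide network has output
$$\hat Y(t)=\sum_\alpha \frac{a_\alpha(t)}{s_\alpha}\,Y\Pi_\alpha$$
for scalar mode strengths $a_\alpha(t)$. A width polynomial in $1/\epsilon$ suffices to approach this limit (Supplementary Material). Fix any fraction strictly between $0$ and $1$, say $99\%$. Let $t_\alpha$ be the first time at which $a_\alpha$ reaches that fraction of $s_\alpha$. In the linear network, $t_\alpha$ is within a constant of
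$$T_\alpha=\frac{\log(1/\epsilon)}{s_\alpha}.$$

Modes also sort items into categories. Put two items in the same block of *partition $k$* if every vector in modes $0,\dots,k$ takes the same value on both. Let $E_k$ be the matrix that averages over these blocks, so that $YE_k$ replaces each item by the prototype of its block.

The projection $E_k$ commutes with the symmetry group, so it is a sum of some of the $\Pi_\alpha$. This sum includes $\Pi_0,\dots,\Pi_k$, but it may include more. Define
$$k(\alpha)=\min\{k:\ E_k\Pi_\alpha=\Pi_\alpha\}\le\alpha .$$
Thus $k(\alpha)$ indexes the first partition fine enough to express mode $\alpha$.

We call the environment a *tree* if $k(\alpha)=\alpha$ for all $\alpha$. This agrees with the usual meaning. The condition says that $E_k=\Pi_0+\dots+\Pi_k$ for every $k$, so that
$$Y^TY=\sum_k(s_k^2-s_{k+1}^2)E_k,\qquad s_{D+1}=0 .$$
The nested partitions then form a regular tree, and similarity increases with the depth of the last common ancestor. Conversely, every such similarity with positive entries has this form.

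### The timetable of development

**Theorem 1.** *Fix a homogeneous environment and a slope $0<\kappa<1$. There is a constant $C$ such that, for all sufficiently small $\epsilon$, the infinitely wide network has the following properties.*

*(a) Every mode is first acquired when the partition that expresses it is reached:*
$$|t_\alpha-T_{k(\alpha)}|\le C. \tag{2}$$

*(b) The total time during which $a_\alpha<s_\alpha/2$ is at most $T_\alpha+C$.*

*(c) If the environment is a tree, then for $-1\le k\le D$ and $T_k<t<T_{k+1}$,*
$$\|\hat Y(t)-YE_k\|\le \frac{C}{\min_j|t-T_j|}, \tag{3}$$
*where $E_{-1}=0$, $T_{-1}=-\infty$ and $T_{D+1}=\infty$.*

*In particular, $t_\alpha=T_\alpha+O(1)$ holds for all modes if and only if the environment is a tree.*

The gaps between the $T_k$ grow like $\log(1/\epsilon)$, so the errors in (2) are negligible on the scale of development. The slope affects only the constant $C$. An arbitrarily slight rectification already produces the timetable (2).

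### Progressive differentiation is special to hierarchies

**Trees.** Equation (3) is progressive differentiation in a nonlinear network, for any depth and any regular branching. The network rests at the prototypes of one level, then moves in a bounded time to those of the next. Its transitions occur at the times predicted in [4].

**Rings.** Suppose the singular values decrease with spatial frequency. The linear theory predicts that frequencies are learned one at a time. But the lowest nonzero frequency, with its sine and cosine, already separates all the items. Hence $k(\alpha)=1$ for every $\alpha\ge1$, and all these frequencies are acquired at time $T_1+O(1)$, however weak they are.

**Crossed attributes.** Take four items that vary in kingdom and in sex. Suppose the kingdom mode is stronger than the sex mode, which is stronger than their interaction. The linear network has a separate stage for the interaction. The rectified network acquires it together with sex.

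### How rectification changes the timetable

Three facts produce Theorem 1. First, rectification cannot enlarge the difference between a neuron's inputs from two items. Distinctions inside the blocks of partition $k-1$ therefore grow no faster than $e^{s_kt}$.

Second, a positive fraction of neurons stays in the linear range of $\phi$. These neurons prevent any mode from waiting longer than it would in a linear network.

Third, when mode $k$ appears, some neurons are pushed just below zero on a single block of partition $k$. Rectification adds a multiple of that block's indicator to their response. The indicator overlaps every mode that the partition can express, so all of these modes receive a push whose size does not vanish with $\epsilon$. On a tree, there are no unlearned weaker modes of this kind to push.

## Organizing and Encoding Knowledge

### Family resemblance creates modules

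So far the strongest mode has been the average item. We now allow negative similarities, which arise as soon as features are measured relative to their average. We take $\kappa=0$ and finite width, and we assume no symmetry. As in [7, 8], an incoming weight that is negative or reaches zero does not move again.

Call a partition of the items a *family resemblance partition*, after [15], if $y_i^Ty_j>0$ within each category, including for $i=j$, and $y_i^Ty_j<0$ across categories. Let $Y_B$ be the columns of $Y$ in category $B$. Let $\sigma_B$ be its top singular value, with left and right singular vectors $p_B$ and $v_B$. By the Perron–Frobenius theorem we may take $v_B>0$. In the language of [4], these are a coherence, a prototype and a list of typicalities.

Let $H$ be the matrix with rows $h_n^T$, and $H_B$ its columns in $B$. We take the initial weights to be $\epsilon$ times a fixed Gaussian draw.

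**Theorem 2.** *Suppose $Y$ has a family resemblance partition, and let $\kappa=0$.*

*(a) At every width, for almost every draw, there are $t_0<\infty$ and $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and all $t\ge t_0$, each hidden neuron responds to the members of at most one category.*

*(b) There are $\gamma,c>0$, depending only on $Y$, such that the following holds with probability at least $1-2Pe^{-cm}$. Each category has a constant $b_B>0$, depending on the draw, for which*
$$\hat Y_B(t)=f_B(t)\,p_Bv_B^T+o(1),\qquad H_B^TH_B(t)=f_B(t)\,v_Bv_B^T+o(1),$$
$$f_B(t)=\frac{\sigma_B}{1+b_B\,\epsilon^{-2}e^{-2\sigma_Bt}},$$
*as $\epsilon\to0$, uniformly for $t\le(1+\gamma)\log(1/\epsilon)/\sigma_B$. Moreover, for each $\epsilon>0$ the loss tends to zero as $t\to\infty$.*

The time $t_0$ does not depend on $\epsilon$. The network thus commits to its categories while its output is still of order $\epsilon^2$, and keeps them for good. Each prototype is then learned along its own sigmoid, in order of coherence.

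Early alignment of small ReLU neurons is well known [16], as is their specialization when the *inputs* are clustered by class [17, 18]. Nonnegativity is also known to make optimal codes modular [19]. In Theorem 2 the inputs carry no similarity at all, and the modules are found by learning from the features alone.

### Basic categories

Take a tree environment and subtract the average feature vector from every item. This sets $s_0=0$ and leaves $s_1>\dots>s_D$ unchanged, so a linear network still learns the superordinate level first.

For a category $B$ at level $k$, let
$$U_k=|B|\;\Big\|\frac1{|B|}\sum_{i\in B}y_i\Big\|^2,$$
where the $y_i$ are now centered. This is the size of the category times the squared distance from its prototype to the average item. For binary features it equals, up to a constant factor, the average over the level of the *category utility* of Corter and Gluck. They proposed that measure to predict which level people treat as basic [20].

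**Corollary 3.** *In a centered tree environment, suppose $U_k$ has a unique maximizer $k^*$. Then the categories at level $k^*$ form a family resemblance partition, with $\sigma_B^2=U_{k^*}$ and uniform $v_B$. On the event of Theorem 2(b), the first plateau of the ReLU network has*
$$\hat Y=YE_{k^*}+o(1),\qquad H^TH=\sqrt{U_{k^*}}\,E_{k^*}+o(1). \tag{4}$$

The network passes directly from knowing nothing to knowing the basic level prototypes, with no stage at which only broader distinctions are known. In [4], a basic level advantage requires data whose intermediate singular values exceed the superordinate ones. Here it occurs even though they decrease with depth.

For example, take the branching diffusion of [4] on an eight-leaf binary tree, with the flip probability $0.15$ used there. Per feature,
$$(s_1^2,s_2^2,s_3^2)\approx(1.50,\,1.01,\,0.51),\qquad (U_1,U_2,U_3)\approx(0.75,\,0.88,\,0.69).$$
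The linear network begins with *animal* and *plant*. The ReLU network devotes its neurons to *bird*, *fish*, *tree* and *flower*.

## Deploying Knowledge and Linking It to Neural Representations

Suppose a new property of item $i$ is learned by adjusting only the weights to a new output unit. It is then projected to item $j$ with strength $(H^TH)_{ij}/(H^TH)_{ii}$ [4]. By Theorem 2(a), this is exactly zero outside the category of $i$ at all times after $t_0$. On the plateau (4), it tends to one inside the category. Inductive projection therefore extends to the basic level and stops there.

Equation (4) also shows that networks with different initial weights reach the same representational similarity matrix on this plateau. Its relation to behavior differs from the linear law $(H^TH)^2=\hat Y^T\hat Y$ of [4]. In the limit $\epsilon\to0$,
$$(H^TH)^2=\max(\hat Y^T\hat Y,\,0)\quad\text{entrywise}.$$
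Behavior reflects superordinate similarity, while the hidden code does not.

## Discussion

The linear theory describes development as a sequence of modes, and Theorem 1 describes it as a sequence of partitions. Among homogeneous environments the two descriptions agree precisely on trees. This accounts for the success of the linear theory on taxonomies, and it shows that its predictions for other structural forms do not carry over to wide rectified networks. Theorem 2 shows that rectification also supplies a mechanism for a psychological measure of the basic level that was first proposed on other grounds.

Both theorems concern one hidden layer, orthogonal inputs and gradient flow. Theorem 1 requires exact symmetry and a positive slope, and its constant is not explicit. Outside trees it gives the time of first acquisition. We have not excluded that a mode acquired early is temporarily lost, although part (b) bounds the total time involved. The width needed in Theorem 2(b) can be exponential in $P$, and we have not determined the later stages inside a module. Approximate symmetry and greater depth are the natural next problems.

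---

# Supplementary Material

## Acquiring Knowledge

Constants $c,C>0$ may depend on the environment, on $\kappa$, and on quantities fixed earlier in an argument. They never depend on $\epsilon$ or on time. We write $f\asymp g$ for $cg\le f\le Cg$. Inequalities between vectors are entrywise, and $d_\alpha$ is the rank of $\Pi_\alpha$.

We use several standard ideas: the infinite-width limit [21, 22] and its symmetries [23], the reparametrization of gradient flow as mirror flow [24], and Łojasiewicz's bound on path length [25]. Lemma 4 adapts the escape argument of Chizat and Bach [21].

### The infinitely wide network

Multiply all weights by $\sqrt m$. Then $\hat Y$ is an average over neurons and the initial weights are $\mathcal N(0,\epsilon^2)$. For a neuron $\theta=(w,u)$, put $\omega_i=w_i$ if $w_i\ge0$ and $\omega_i=w_i/\kappa$ otherwise. Then $h=\psi(\omega)$ with $\psi(x)=\max(x,\kappa^2x)$, and (1) becomes
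$$\dot\omega=R^Tu,\qquad \dot u=R\,\psi(\omega). \tag{S1}$$
This holds for any choice of $\phi'(0)\in[\kappa,1]$. Indeed, at almost every time when $w_i=0$ we have $\dot w_i=0$, and hence $(R^Tu)_i=0$. We write $\zeta=(\omega,u)$, so that $\|\zeta\|\asymp\|\theta\|$.

The infinitely wide network is (S1) with $R=Y-\mathbb E[uh^T]$, where the expectation is over the initial weights. This is a locally Lipschitz equation in $L^2$. Since $\dot L=-\mathbb E\|\dot\theta\|^2$, the residual $R$ is bounded, and the solution is unique and global.

Write $Y=OS$, where $S=\sum_\alpha s_\alpha\Pi_\alpha$ and $O$ has orthonormal columns. The part of $u$ orthogonal to the range of $O$ starts with mean zero and independent of the other weights. By uniqueness, it stays constant and contributes nothing to the output. We may therefore take $Y=S$ and $u\in\mathbb R^P$.

Uniqueness also implies that $\mathbb E[uh^T]$ commutes with the symmetry group. Hence
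$$R=\sum_\alpha r_\alpha\Pi_\alpha,\qquad r_\alpha=s_\alpha-a_\alpha,\qquad d_\alpha a_\alpha=\mathbb E\langle\Pi_\alpha u,\Pi_\alpha h\rangle .$$

### Learning has a bounded number of episodes

Define the set of unlearned modes and a measure of distance from a plateau:
$$J(t)=\{\alpha: a_\alpha(t)<s_\alpha/2\},\qquad \rho(t)=\sum_\alpha\min(|r_\alpha|,|a_\alpha|).$$
Let $\Pi_J=\sum_{\alpha\in J}\Pi_\alpha$ and $S_J=S\Pi_J$. Then $\|R-S_{J(t)}\|\le\rho(t)$.

**Lemma 1.** *We have $\mathbb E\|\zeta(t)\|^2\le C$, $|\dot r_\alpha|\le C$ and $\int_0^\infty\rho\,dt\le C$. The time axis splits into at most $C$ intervals, each of which has length at most $1$ or has $J$ constant.*

*Proof.* Let $G^2=\mathbb E\|\dot\theta\|^2=-\dot L$ and $N_\alpha=\mathbb E\|\Pi_\alpha u\|^2+\mathbb E\|\Pi_\alpha h\|^2$. By (1),
$$G^2\ge\kappa^2\sum_\alpha r_\alpha^2N_\alpha,\qquad N_\alpha\ge2d_\alpha|a_\alpha|. \tag{S2}$$
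If $\alpha\notin J$, then $\frac12r_\alpha^2\le r_\alpha^2|a_\alpha|/s_\alpha$. If $\alpha\in J$, then $r_\alpha>s_\alpha/2$, and so $\frac12|r_\alpha^2-s_\alpha^2|\le3r_\alpha^2|a_\alpha|/s_\alpha$. Since $L=\frac12\sum d_\alpha r_\alpha^2$, it follows that
$$\Big|L-\tfrac12\sum_{\alpha\in J}d_\alpha s_\alpha^2\Big|\le CG^2 .$$
Thus $G\ge c\,\mathrm{dist}(L,\mathcal V)^{1/2}$ for a fixed finite set $\mathcal V$. Also, $G=0$ at almost every time when $L\in\mathcal V$. Therefore
$$\int_0^\infty G\,dt\le C\int_0^{L(0)}\mathrm{dist}(x,\mathcal V)^{-1/2}\,dx\le C .$$
This bounds $\mathbb E\|\theta\|^2$, and hence $N_\alpha$ and $\dot r_\alpha$.

For $\alpha\notin J$ we have $N_\alpha\ge s_\alpha$, so (S2) gives $|r_\alpha|\le CG$. For $\alpha\in J$ it gives $|a_\alpha|\le N_\alpha\le C\sqrt{N_\alpha}\le CG$. Hence $\int\rho\le C$.

Finally, $\rho$ is Lipschitz, and $J$ can change only when $\rho\ge s_D/2$. Each interval between consecutive integers that contains such a time contributes at least $c$ to $\int\rho$. There are at most $C$ of these intervals. ∎

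### Finite width

Fix $T=2T_D$. Couple the $m$ neurons to independent neurons of the infinite network with the same initial weights. The latter, and their velocities, are bounded by $Ce^{Ct}\|\zeta(0)\|$.

Let $Z$ be the largest deviation on $[0,T]$ of their empirical averages of $uh^T$ and $\|\zeta\|^2$ from the expectations. Writing each deviation as its initial value plus the integral of its derivative gives $\mathbb EZ\le e^{C(1+T)}m^{-1/2}$.

Let $\Delta$ be the root mean square distance between coupled neurons. While $\Delta,Z\le1$, both populations have bounded second moments by Lemma 1. The two outputs then differ by at most $C(\Delta+Z)$, and $\dot\Delta\le C(\Delta+Z)$. By Gronwall's and Markov's inequalities, there is an exponent $p$ such that for $m\ge\epsilon^{-p}$ the outputs differ by at most $\epsilon$ on $[0,T]$, with probability at least $1-\epsilon$.

### No mode precedes its partition

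**Lemma 2.** *For all $t$, $|a_\alpha(t)|\le C\epsilon^2e^{2s_{k(\alpha)}t}$.*

*Proof.* Let $k=k(\alpha)$ and $Q=I-E_{k-1}$. This is a sum of projections $\Pi_\beta$ with $\beta\ge k$, and it includes $\Pi_\alpha$. Thus $\|RQ\|\le s_k+\rho$.

For $k\ge1$,
$$\|Qx\|^2=\sum_B\frac1{2|B|}\sum_{i,j\in B}(x_i-x_j)^2,$$
where $B$ runs over the blocks of partition $k-1$. Since $\psi$ is 1-Lipschitz, $\|Qh\|\le\|Q\omega\|$. The same holds for $k=0$, where $Q=I$.

By (S1), $V=\|Q\omega\|^2+\|Qu\|^2$ therefore satisfies $\dot V\le2(s_k+\rho)V$. Lemma 1 gives $\mathbb EV\le C\epsilon^2e^{2s_kt}$, and $|a_\alpha|\le\mathbb EV$. ∎

This proves the lower bound $t_\alpha\ge T_{k(\alpha)}-C$.

Let $\ell_\alpha(t)$ be the time spent in $J$ by mode $\alpha$ up to time $t$. By Lemma 1, the *gain* of the mode satisfies
$$g_\alpha(t):=\epsilon\exp\int_0^tr_\alpha\;\asymp\;\epsilon\, e^{s_\alpha\ell_\alpha(t)}.$$
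Call $\alpha$ a *seed* if $k(\alpha)=\alpha$, or equivalently if $E_\alpha\ne E_{\alpha-1}$. Mode $0$ is a seed, and so is $k(\alpha)$ for every $\alpha$. By Lemma 2, a seed stays in $J$ until time $T_\alpha-C$. Hence
$$c\epsilon\le g_\alpha\le C\epsilon e^{s_\alpha t}\ \ \text{for all modes},\qquad g_\alpha\ge c\min(\epsilon e^{s_\alpha t},1)\ \ \text{for seeds}. \tag{S3}$$

### Neurons that remain linear

For $X\in\mathbb R^P$, put $\omega^X(t)=\sum_\alpha g_\alpha(t)\Pi_\alpha X$. The pair $\zeta^X=(\omega^X,\omega^X)$ solves (S1) as long as $\omega^X\ge0$.

**Lemma 3.** *Fix $X$ and $t_1$, and let $t_2\ge t_1$ depend on $\epsilon$. Suppose that on $[t_1,t_2]$ we have $\omega^X\ge cg_0$ and $g_\alpha\le Cg_0$ for all $\alpha$. Then for each $\eta>0$ and all small $\epsilon$, with probability at least $c(\eta)>0$ a neuron satisfies $\|\zeta-\zeta^X\|\le\eta g_0$ throughout $[t_1,t_2]$.*

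*Proof.* By Lemma 2, $R\to S$ uniformly on $[0,t_1]$ as $\epsilon\to0$. So $\zeta(t_1)/\epsilon$ converges in law to the image of a distribution with full support under the flow of (S1) with $R=S$. That flow is a homeomorphism, so the limit has full support. Since $\zeta^X(t_1)/\epsilon$ also converges, the event $\|\zeta(t_1)-\zeta^X(t_1)\|\le\eta'\epsilon$ has probability at least $c(\eta')$.

While $\omega>0$,
$$\frac{d}{dt}\Pi_\alpha(\omega\pm u)=\pm r_\alpha\Pi_\alpha(\omega\pm u).$$
Using $c\epsilon\le g_\alpha\le Cg_0$, we get $\|\zeta-\zeta^X\|\le C\eta'g_0$ during this time. For small $\eta'$ this bound keeps $\omega$ positive until $t_2$. ∎

### Plateaus cannot hide an escaping neuron

We will argue by contradiction along sequences $\epsilon\to0$, using the following construction. Choose times $t_2=t_2(\epsilon)$ at which the gains are bounded. Suppose that $J$ equals a fixed set on an interval that starts at $t_2+O(1)$ and whose length tends to infinity.

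Measure time $\tau$ from $t_2$, or from a fixed shift of it. By Lemma 1 we can pass to a subsequence along which the $r_\alpha$ and $g_\alpha$ converge locally uniformly and the law of $\zeta(t_2)$ converges to some $\mu$. We keep the same symbols for the limits. We call (S1), with the limiting $R$ and initial law $\mu$, a *limit system*. It has three properties.

1. $R$ is bounded, and $\|R-S_J\|$ is integrable up to $\tau=\infty$.
2. $\mathbb E_\mu\|\zeta(\tau)\|^2$ is bounded in $\tau$, by Lemma 1 and Fatou's lemma.
3. If Lemma 3 applies to $X$, then the limit of $\zeta^X(t_2)$ lies in the support of $\mu$.

**Lemma 4.** *In a limit system, let $\zeta^*=(\omega^*,\omega^*)$ be a bounded trajectory with $\omega^*\ge0$ and $\Pi_J\omega^*=0$. For each $\nu>0$, every trajectory that starts in the support of $\mu$, sufficiently close to $\zeta^*$, stays within $\nu$ of $\zeta^*$ forever.*

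*Proof.* Let $\mathcal E=\|R-S_J\|$ and $\Phi=\langle u,S_Jh\rangle$. Regard $\Phi$ as a function of $\theta=(w,u)$, with gradient $\nabla\Phi=(\phi'(w)\odot S_Ju,\ S_Jh)$. At almost every time,
$$\dot\theta=\nabla\Phi+O(\mathcal E\|\theta\|),\qquad \dot\Phi=\langle\nabla\Phi,\dot\theta\rangle,\qquad \langle\theta,\nabla\Phi\rangle=2\Phi .$$
Put $q=\Phi/\|\theta\|^2$. The Cauchy–Schwarz inequality gives $\|\nabla\Phi\|^2\|\theta\|^2\ge4\Phi^2$, and so
$$\dot\Phi\ge\|\nabla\Phi\|^2-C\mathcal E\|\theta\|^2,\qquad \dot q\ge-C\mathcal E,\qquad \frac d{d\tau}\log\|\theta\|^2\ge4q-C\mathcal E. \tag{S4}$$

We may assume $\nu\le1$. Take $\delta$ small compared with $\nu^3$, and choose $W$ with $\int_W^\infty\mathcal E\le\delta$. A trajectory that starts close enough to $\zeta^*$ stays within $\delta$ of it until time $W$. Suppose that its distance first reaches $\nu$ at a time $\tau_1>W$.

On $[W,\tau_1]$ both trajectories are bounded, and their components outside $J$ have speed $O(\mathcal E)$. Hence $(I-\Pi_J)(\omega-\omega^*)$ and $(I-\Pi_J)(u-\omega^*)$ are $O(\delta)$ on this interval. Since $\psi$ has slope at least $\kappa^2$ and $\psi(\omega^*)=\omega^*$, at time $\tau_1$ we have
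$$\kappa^2\|\omega-\omega^*\|^2\le\langle\omega-\omega^*,h-\omega^*\rangle\le\nu\|\Pi_Jh\|+C\delta,$$
$$\|u-\omega^*\|^2\le\nu\|\Pi_Ju\|+C\delta .$$
Therefore $\|\Pi_Jh\|+\|\Pi_Ju\|\ge c\nu$ at $\tau_1$. Speeds are bounded, so $\|\nabla\Phi\|\ge c\nu$ on a subinterval of $[W,\tau_1]$ of length $c\nu$. Also $|\Phi(W)|\le C\delta$. The first inequality in (S4) now gives $\Phi(\tau_1)\ge c\nu^3-C\delta$, and hence $q(\tau_1)\ge c\nu^3$.

By continuity, the same bound, with a smaller $c$, holds on an open set of initial states. This set has positive $\mu$-measure. By (S4), and because $\delta$ is small, all these neurons keep $q\ge c\nu^3/2$ and grow without bound. This contradicts property 2. ∎

### No mode waits longer than in a linear network

*Proof of Theorem 1(b).* Since $g_\alpha\asymp\epsilon e^{s_\alpha\ell_\alpha}$, it suffices to show that the gains are bounded uniformly in $t$ and small $\epsilon$.

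Suppose they are unbounded along a sequence $\epsilon\to0$. Among the intervals of Lemma 1, let $I$ be the first on which they are unbounded. Pass to a subsequence on which their maximum over $I$ tends to infinity. The rates $r_\alpha$ are bounded, so $I$ is long, and we may assume that $J$ equals the same set on $I$ for every $\epsilon$.

There is a constant $K$ that bounds all gains before $I$ and also bounds the gains of modes outside $J$ during $I$. Let $t_2$ be the first time at which some gain reaches $K+1$. We may assume that this is always the gain of the same mode $\alpha\in J$. The part of $I$ after $t_2$ has length tending to infinity. By (S3), all gains are at most $Cg_0$ on $[0,t_2]$, and $g_0(t_2)\asymp1$.

Suppose first that $0\in J$. On the rest of $I$ we have $g_0\asymp e^{s_0(t-t_2)}$, and all gains remain at most $Cg_0$. Lemma 3 with $X=\mathbf 1$ gives $\mathbb E\|\zeta\|^2\ge cg_0^2$, which becomes unbounded. This contradicts Lemma 1.

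Suppose instead that $0\notin J$, and form the limit system at $t_2$. There $g_0\asymp1$ and $g_\alpha(\tau)\to\infty$. The trajectory $\zeta^*=\zeta^{\mathbf 1}$ meets the hypotheses of Lemma 4, and its entries are at least $c$.

Let $X=\mathbf 1+\eta v$, with $v$ a nonzero vector in mode $\alpha$. For small $\eta$, the initial state of $\zeta^X$ lies in the support of $\mu$. By Lemma 4, the trajectory from this state stays bounded and keeps $\omega>0$. It therefore equals $\zeta^X$ at all times. But $\zeta^X$ has the unbounded component $\eta g_\alpha v$, a contradiction. ∎

All gains are thus at most $Cg_0$ at all times. For a seed $\alpha$, we also have $\ell_\alpha(\infty)-\ell_\alpha(T_\alpha)\le C$. With Lemma 1 this gives, for every seed,
$$g_\alpha\asymp\min(\epsilon e^{s_\alpha t},1),\qquad \int_{T_\alpha}^\infty|r_\alpha|\,dt\le C. \tag{S5}$$

### Progressive differentiation on trees

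*Proof of Theorem 1(c).* On a tree every mode is a seed. Let $T_k<t<T_{k+1}$ and $\Delta=\min_j|t-T_j|$. By Lemma 2, $|a_\alpha|\le Ce^{-2s_D\Delta}$ on $[0,t]$ for all $\alpha>k$. This settles the case $k=-1$.

For $k\ge0$, (S5) provides a time $t'\in[T_k,t]$ with $\sum_{\alpha\le k}|r_\alpha(t')|\le C/\Delta$. Since $L(t)\le L(t')$,
$$\sum_{\alpha\le k}d_\alpha r_\alpha(t)^2\le C/\Delta^2+Ce^{-2s_D\Delta}\le C/\Delta^2 .$$
Because $E_k=\Pi_0+\dots+\Pi_k$, these two bounds give (3). ∎

### Every mode arrives with its partition

*Proof of Theorem 1(a).* Only the upper bound remains. Before $t_\alpha$ we have $r_\alpha\ge c$, so for a seed the bound follows from (S5).

Let $\alpha$ not be a seed, and put $k=k(\alpha)\ge1$. Suppose that $t_\alpha-T_k\to\infty$ along a sequence $\epsilon\to0$. By Lemma 1, along a subsequence $J$ equals a fixed set on an interval that starts at $T_k+O(1)$ and has length tending to infinity. By (S5), this set contains no seed $\beta\le k$.

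Put $\tau=t-T_k$, and pass to locally uniform limits of the $r_\beta$ and $g_\beta$ on $\tau\in\mathbb R$. In the limit,
$$r_\alpha\ge c,\qquad g_k\asymp\min(e^{s_k\tau},1),\qquad g_\beta\asymp1\ \text{ for seeds }\beta<k .$$

*Step 1: a neuron that touches zero on one block.* Fix an item $i$, with basis vector $e_i$ and block $B$ in partition $k$. Set
$$X_z=\mathbf 1-\eta\sum_{\substack{0<\beta<k\\ \beta\text{ a seed}}}\Pi_\beta e_i-z\,\Pi_ke_i,\qquad z\ge0 .$$
Here $\eta>0$ is fixed, small enough that $\omega^{X_0}\ge g_0/2$ at all times. By transitivity,
$$(\Pi_\beta e_i)_j=\frac{d_\beta}{P}-\frac12\|\Pi_\beta(e_i-e_j)\|^2 .$$
For $\beta\le k$, the last term vanishes when $j\in B$. When $j\notin B$, it is nonzero for some seed $\beta\le k$, namely the index of the first partition that separates $i$ from $j$. So for $z>0$, the vector $\omega^{X_z}$ is constant on $B$ and strictly larger elsewhere. On any half-line $\tau\ge-K$, the gap is bounded below.

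Let $z^*$ be the largest $z$ for which the limit $\omega^{X_z}(\tau)$ is nonnegative for all $\tau\in\mathbb R$. The bounds on the gains give $0<z^*<\infty$.

By (S5), we can fix $t_1$ and $K$ so that $(z^*+1)g_k\le g_0/4$ on $[t_1,T_k-K]$ for all small $\epsilon$. Lemma 3 then applies to every $X_z$ with $z\le z^*+1$. In the limit system started at $\tau=-K$, the states $\zeta^{X_z}(-K)$ therefore lie in the support of $\mu$. The trajectory $\zeta^{X_{z^*}}$ meets the hypotheses of Lemma 4, and its entries outside $B$ are at least $c$.

*Step 2: a neuron that crosses zero on that block.* Take $z$ slightly larger than $z^*$, and let $(\omega,u)$ solve (S1) from $\zeta^{X_z}(-K)$. By Lemma 4, this trajectory is bounded and $\omega$ stays positive outside $B$. So
$$p=h-\omega=(1-\kappa^2)\max(-\omega,0)$$
is nonnegative and supported in $B$.

It is not identically zero. Otherwise $\omega$ would equal $\omega^{X_z}$ and be nonnegative for all $\tau\ge-K$. Since $\omega^{X_z}$ is also positive before $-K$, this would contradict the choice of $z^*$.

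*Step 3: the crossing excites mode $\alpha$.* Let $x=\langle\Pi_\alpha\mathbf 1_B,\ \omega+u\rangle$. Since $\alpha$ is not a seed, $x(-K)=0$. By (S1),
$$\dot x=r_\alpha\big(x+\langle\Pi_\alpha\mathbf 1_B,p\rangle\big).$$
Because $E_k\Pi_\alpha=\Pi_\alpha$, the vector $\Pi_\alpha\mathbf 1_B$ is constant on $B$. Its value there is $\|\Pi_\alpha\mathbf 1_B\|^2/|B|$. This is positive, since otherwise symmetry would make $\Pi_\alpha$ annihilate the indicator of every block, and so $\Pi_\alpha E_k=0$.

Thus $x$ becomes positive, and afterwards $\dot x\ge cx$. This contradicts the boundedness of the trajectory. ∎

The last assertion of Theorem 1 follows from (a), because $T_\alpha-T_{k(\alpha)}\to\infty$ whenever $k(\alpha)<\alpha$.

## Organizing and Encoding Knowledge

We return to the unscaled weights, with $\kappa=0$. The *active set* $A$ of a neuron is the set of items on which its incoming weight is positive. Active sets can only shrink. With $h$ restricted to $A$, and a subscript $A$ selecting columns,
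$$\dot h=R_A^Tu,\qquad \dot u=R_Ah .$$
Replacing $R$ by $Y$ gives the *frozen flow*. While $A$ is fixed, this is linear, $\frac d{dt}(h,u)=\mathcal M_A(h,u)$, with $\mathcal M_A$ symmetric and top eigenvalue $\sigma_A=\|Y_A\|$.

### Every neuron selects one category

*Proof of Theorem 2(a).* Call an initial state *regular* if its frozen trajectory has two properties. First, its weights reach zero one at a time and with nonzero speed. Second, either its final active set $A$ is empty, or the state then has a nonzero component in the top eigenspace of $\mathcal M_A$.

We show by induction on $|A|$ that the irregular states with initial active set $A$ form a Lebesgue null set. Those that never lose a weight lie in a proper subspace. Those that first lose weight $i$ arrive in a subset $\mathcal N$ of the hyperplane $h_i=0$ on which another weight vanishes, or $y_i^Tu=0$, or the state is irregular for $A\setminus\{i\}$. By induction, $\mathcal N$ is null in that hyperplane.

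Such initial states lie in the image of $\mathcal N\times\mathbb R$ under $(x,t)\mapsto e^{-t\mathcal M_A}x$. This is a smooth map between spaces of equal dimension, so the image is null. Hence all $m$ neurons are almost surely regular.

Consider a regular neuron with nonempty final active set $A$. Then $e^{-\sigma_At}h(t)$ converges to a nonzero, nonnegative top eigenvector $v$ of $\Sigma=Y_A^TY_A$. Choose a category $B$ on which $v$ is not zero, and write $v=v'+v''$, with $v'$ the part in $B$. Then
$$\sigma_A^2\|v'\|^2=v'^T\Sigma v'+v'^T\Sigma v''\le\sigma_A^2\|v'\|^2+v'^T\Sigma v'' .$$
Similarities across categories are negative, so $v''=0$. Any $j\in A\setminus B$ would now give $0=\sigma_A^2v_j=(\Sigma v)_j<0$. Thus $A\subseteq B$.

Let $t_0$ be later than every loss of a weight in the $m$ frozen trajectories. On $[0,t_0]$ we have $R=Y+O(\epsilon^2)$. The finitely many zero crossings are simple and transversal, so they persist under this perturbation. For small $\epsilon$, the true network at $t_0$ therefore has the same active sets as the frozen one, and its responses and outgoing weights differ from the frozen ones by $O(\epsilon^3)$. Since active sets never grow, the claim follows. ∎

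### Each module learns its prototype

*Proof of Theorem 2(b).* Call a neuron *full* if its final frozen active set is an entire category $B$. A neuron that starts with active set $B$ and with $Y_B^Tu>0$ is full, because $\frac d{dt}Y_B^Tu=Y_B^TY_Bh>0$ in the frozen flow. This event has positive probability, since $Y_B^Tp_B>0$.

For each item $i$, there is also a positive probability of starting with active set $\{i\}$ and $h_i>\|u\|$. With probability at least $1-2Pe^{-cm}$, there is a neuron of each of these at most $2P$ types. We work on this event.

For a neuron of the second type, $h_i^2-\|u\|^2$ is conserved, so $h_i$ stays bounded away from zero. Summing $\|\dot u\|^2$ over these neurons gives $\dot L\le-c(\epsilon)L$ with $c(\epsilon)>0$. The loss therefore tends to zero.

After $t_0$, the neurons of different categories do not interact. Fix $B$ and drop it from the notation. Let $\Theta$ collect the pairs $(h_n,u_n)$ in its module, and let $T=\log(1/\epsilon)/\sigma$. Constants may now depend on the draw.

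By Perron–Frobenius, some $\sigma'\in[0,\sigma)$ bounds the second singular value of $Y_B$ and every $\sigma_A$ with $A\subsetneq B$. The frozen trajectory of a full neuron is
$$\epsilon\big[\xi_ne^{\sigma t}(v,p)+O(e^{\sigma't})\big],\qquad \xi_n>0 .$$
Put $\xi_n=0$ for the other neurons, and $b=\sigma/\sum_n\xi_n^2$. Direct substitution shows that
$$\Theta_n^*(t)=\xi_n\sqrt{bf(t)/\sigma}\;(v,p)$$
solves the equations of the module, because $\dot f=2f(\sigma-f)$. This solution has output $fpv^T$, hidden similarity $fvv^T$, and $\|\Theta^*\|^2=2f$. It remains to compare $\Theta$ with $\Theta^*$.

First,
$$\frac d{dt}\|\Theta\|^2=4\langle Y_B-\hat Y_B,\hat Y_B\rangle\le2\sigma\|\Theta\|^2,$$
so $\|\Theta\|\le C\epsilon e^{\sigma t}$. Up to time $T/2$ the output is therefore $O(\epsilon)$, and neurons that are not full have size $O(\epsilon e^{\sigma't})$.

By variation of constants, a full neuron differs from its frozen trajectory by $O(\epsilon^3e^{3\sigma t})$ as long as it keeps its weights. Its frozen responses are at least $c\epsilon e^{\sigma t}$ on $B$, so it does keep them until $T/2$. Consequently $\Delta=\|\Theta-\Theta^*\|$ satisfies
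$$\Delta(T/2)\le C\epsilon^{1/2+\gamma_0},\qquad \gamma_0=\tfrac12(1-\sigma'/\sigma).$$

After $T/2$, suppose that the full neurons have kept their weights and that $\Delta\le\|\Theta^*\|$. The linear part of the vector field has norm at most $\sigma$ and the rest is cubic, so $\dot\Delta\le(\sigma+K_0f)\Delta$ for an absolute constant $K_0$. The other neurons may lose weights without affecting this bound, since they vanish in $\Theta^*$.

We have $\int_0^tf\le C+\sigma\max(t-T,0)$ and $\|\Theta^*\|\asymp\min(\epsilon e^{\sigma t},1)$. Gronwall's inequality gives
$$\frac{\Delta}{\|\Theta^*\|}\le C\epsilon^{\gamma_0}\exp\!\big[(1+K_0)\,\sigma\max(t-T,0)\big].$$
If $\gamma<\gamma_0/(1+K_0)$, this tends to zero uniformly for $T/2\le t\le(1+\gamma)T$. Both suppositions therefore persist throughout that range, and the claimed formulas follow. Take $\gamma$ small enough for every category. ∎

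### Basic categories

*Proof of Corollary 3.* Let $M_k$ be the number of categories at level $k$, so that $d_k=M_k-M_{k-1}$. With centered features,
$$M_kU_k=\|YE_k\|_F^2=\sum_{l=1}^kd_ls_l^2,\qquad U_0=0 .$$
It follows that
$$U_{k+1}-U_k=\frac{d_{k+1}}{M_{k+1}}\,(s_{k+1}^2-U_k).$$

Take two items whose last common ancestor is at level $k<D$. Their entry in $\Pi_l=E_l-E_{l-1}$ is $d_l/P$ for $l\le k$, is $-M_k/P$ for $l=k+1$, and is zero for larger $l$. Their centered similarity is therefore
$$c_k=\frac{M_k}{P}\,(U_k-s_{k+1}^2),$$
which has the sign of $U_k-U_{k+1}$.

Centering subtracts a constant from all similarities, so $c_k$ increases with $k$. Since $k^*$ is the unique maximizer, $c_{k^*-1}<0$, and $c_{k^*}>0$ if $k^*<D$. Hence $c_k<0$ for $k<k^*$ and $c_k>0$ for $k^*\le k<D$. The categories at level $k^*$ thus form a family resemblance partition.

By symmetry the Perron vector $v_B$ is uniform, so $\sigma_B^2=\|Y_Bv_B\|^2=U_{k^*}$. Theorem 2 now gives (4) at the times $(1+\gamma')\log(1/\epsilon)/\sigma_B$ with $0<\gamma'\le\gamma$. ∎

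On this plateau, the limiting $\hat Y^T\hat Y$ equals $U_{k^*}/|B|$ within categories and is negative across them. This gives the stated relation between neural and behavioral similarity.

Finally, we relate $U_k$ to category utility. For features with values in $\{0,1\}$, the utility of a category $B$ is
$$\Pr(B)\sum\big[\Pr(\text{value}\mid B)^2-\Pr(\text{value})^2\big],$$
summed over both values of every feature [20]. When this is summed over the categories at level $k$, each feature contributes twice the variance of its category means. The total is $2M_kU_k/P$, so the average utility at that level is $2U_k/P$.

## References

1. J. M. Mandler and L. McDonough. Concept formation in infancy. *Cognitive Development* 8, 1993.
2. E. Rosch, C. B. Mervis, W. D. Gray, D. M. Johnson and P. Boyes-Braem. Basic objects in natural categories. *Cognitive Psychology* 8, 1976.
3. T. T. Rogers and J. L. McClelland. *Semantic Cognition: A Parallel Distributed Processing Approach*. MIT Press, 2004.
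4. A. M. Saxe, J. L. McClelland and S. Ganguli. A mathematical theory of semantic development in deep neural networks. *PNAS* 116, 2019. arXiv:1810.10531.
5. G. Gidel, F. Bach and S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. *NeurIPS*, 2019.
6. S. Martin, F. Bach and G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864.
7. E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939.
8. J. Town, E. Boursier, B. Lewis, M. Englert and R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.
9. D. Jarvis, R. Klein, B. Rosman and A. M. Saxe. Make haste slowly: a theory of emergent structured mixed selectivity in feature learning ReLU networks. arXiv:2503.06181.
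10. W. W. Yang, A. M. Saxe and P. E. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843.
11. D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
12. Y. Zhang, A. Saxe and P. E. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.
13. C. Gerbelot and J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869.
14. L. Storan, A. Tolias and N. Miolane. Group-invariant statistics determine embedding geometry: harmonic analysis of representations from Bach to the night sky. arXiv:2610.00647.
15. E. Rosch and C. B. Mervis. Family resemblances: studies in the internal structure of categories. *Cognitive Psychology* 7, 1975.
16. H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
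17. M. Phuong and C. H. Lampert. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.
18. H. Min, E. Mallada and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.
19. J. C. R. Whittington, W. Dorrell, S. Ganguli and T. E. J. Behrens. Disentanglement with biological constraints: a theory of functional cell types. *ICLR*, 2023.
20. J. E. Corter and M. A. Gluck. Explaining basic categories: feature predictability and information. *Psychological Bulletin* 111, 1992.
21. L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
22. S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.
23. K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. *Electronic Research Archive* 31, 2023.
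24. E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
25. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
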